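# Core-Guided MaxSAT over Resolution: Lower Bounds for Every Choice of Cores, and the Power of Weight Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansótegui, Bonet and Levy suggested that the performance of core-guided MaxSAT algorithms depends on how the cores of a formula are connected, besides how hard they are. We prove this for algorithms whose SAT solver produces resolution proofs, with lower bounds that hold for every choice of cores. On every weighted formula, a run of WPM1 of size $s$ exceeds the linear programming bound of the cores by a factor of at most $O(\log^3 s)$. With unit weights, Fu&Malik, PMRES and OLL need size $2^{\Omega(n)}$ on random Max-2-SAT of large constant density, when clauses are relaxed in the usual one-sided way. They also need size $2^{n^{\Omega(1)}}$ on minimum edge cover of the complete graph. In contrast, suppose that the objective counts all true variables, that the input weights may be split, and that cores need not be minimal. Then PMRES and OLL, with two-sided definitions, are polynomially equivalent to extended resolution for proving lower bounds on the optimum.

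## 1 Introduction

Many optimization problems in planning, verification and design are solved by translation to MaxSAT. One of the most successful methods asks a SAT solver for an unsatisfiable core, relaxes it, raises a lower bound, and repeats. The method is due to Fu and Malik [18]. The WPM1 algorithm of Ansótegui, Bonet and Levy [5] extended it to weighted formulas by splitting weights, as did the independent work [20]. Its main descendants are PMRES [22] and OLL [3,21].

The experiments in [5] showed good results on industrial formulas and poor ones on many crafted formulas. The latter include 2-CNF formulas, where every core is easy to refute. The authors proposed that the connections among the cores matter too.

Later work supports this view. The blocking variables of overlapping cores create symmetries [4], and one core of a relaxed formula can stand for many cores of the input [7,19,23]. The interconnection of the cores correlates with running time [25], and some sequences of cores are exponentially harder than others [2]. Bonet et al. [13] gave short core-guided proofs of principles that are hard for resolution. Bonacina, Levy and Liberal [12] modelled core-guided inference by comparators, a point of view that we adopt.

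These results leave open whether a good choice of cores always avoids the difficulty. We know of no earlier superpolynomial lower bound that holds for all sequences of cores on formulas whose own cores are easy. The obstacle is that the algorithms introduce new variables whose meaning depends on the cores, so there is no fixed formula to analyze.

We assume throughout that the SAT solver produces resolution proofs, and we obtain three results.

(i) On every formula, with any weights and cores, the size of a run of WPM1 is exponential in the cube root of the factor by which it beats the best fractional packing of cores (Theorem 1).

(ii) With unit weights, Fu&Malik, PMRES and OLL need exponential size, for all cores and all totalizers or sorting networks, on random Max-2-SAT of large constant density (Theorem 2, for one-sided relaxation) and on edge cover of the complete graph (Theorem 3). In the second family all minimal cores are listed in the input, and linear programming gives the optimum.

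(iii) On formulas whose objective counts all true variables, PMRES and OLL become equivalent to extended resolution when the input weights may be split in advance (Theorem 4). This uses non-minimal cores and two-sided definitions.

## 2 Preliminaries

A formula $\varphi$ consists of a satisfiable set $H$ of *hard* clauses and a multiset of *soft* clauses $(C_1,w_1),\dots,(C_m,w_m)$ with positive rational weights. It is *unweighted* if all weights are 1. Its *optimum* is the least weight falsified by a model of $H$. A *core* is a collection of soft clauses that is unsatisfiable together with the hard clauses. Writing the cores of $\varphi$ as sets $I$ of indexes, we put

$$LP(\varphi)=\max\Big\{\sum_I \lambda_I \;\Big|\; \lambda\ge 0,\ \sum_{I\ni i}\lambda_I\le w_i \text{ for all } i\Big\}.$$

By duality, this is the least weight of a fractional hitting set of all the cores.

A *splitting* of $\varphi$ replaces each $(C_i,w_i)$ by copies of $C_i$ whose weights add up to $w_i$. It changes neither the optimum nor $LP(\varphi)$.

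```
input: hard clauses H, soft clauses (C1,w1),...,(Cm,wm)
cost := 0
while the working formula is unsatisfiable do
    choose a core D1,...,Dk                    Any core, in any order
    refute it together with the hard clauses   Any resolution refutation
    δ := least weight in the core
    subtract δ from the weight of each Dj      Clauses of weight 0 disappear
    relax the core                             New soft clauses get weight δ
    cost := cost + δ
```

**Fig. 1.** The scheme shared by the algorithms

The algorithms follow Fig. 1 and differ in how they relax a core.

**WPM1** adds the soft clauses $D_j\vee b_j$, with new blocking variables $b_j$. It adds as hard clauses any CNF encoding of $\sum_j b_j=1$ with new auxiliary variables. **Fu&Malik** is WPM1 on an unweighted formula.

The other two algorithms first replace each $C_i$ by the hard clause $C_i\vee x_i$ and the soft clause $\neg x_i$. We call this *one-sided relaxation*, and $x_i$ the *indicator* of $C_i$. If $C_i$ is a negative unit clause, its own variable is the indicator. A core then has the form $\neg v_1,\dots,\neg v_k$.

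**PMRES** sets $p_1=v_1$, defines $p_j\leftrightarrow p_{j-1}\vee v_j$ and $o_j\leftrightarrow p_{j-1}\wedge v_j$ for $j\ge2$, and sets $o_1=p_k$.

**OLL** defines $o_j$ to mean that at least $j$ of $v_1,\dots,v_k$ are true. It may use any sorting network, or any totalizer [8]. A totalizer is a binary tree over the inputs in which each node has such counting variables for the leaves below it.

Both add the definitions, in both directions, and the unit $o_1$ as hard clauses. Both add $\neg o_2,\dots,\neg o_k$ as soft clauses.

A *run* is any finite sequence of iterations. It *reaches* $B$ if it ends with $cost\ge B$. Its *size* is the total length of its working formulas and refutations, with weights in binary. A clause-learning solver yields resolution refutations of size polynomial in its running time [9], and clauses kept from earlier calls can be derived again. Hence lower bounds on size give lower bounds on time. Stratification and core minimization only affect the choice of cores, and lazy encodings only omit clauses, so our lower bounds cover them.

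We allow weakening and tautologies in resolution, since they do not shorten refutations. The *counter* over $x_1,\dots,x_n$ is the monotone circuit

$$T(l,j)=T(l-1,j)\vee\big(T(l-1,j-1)\wedge x_l\big),$$

with $T(l,0)=1$ and $T(l,j)=0$ for $j>l$. Thus $T(l,j)$ says that at least $j$ of $x_1,\dots,x_l$ are true. Resolution derives $T(l,j+1)\to T(l,j)$ from the definitions of the gates by induction on $l$. Each step of such an induction involves boundedly many variables, so it has a derivation of constant size.

We use two published theorems. For a graph $G$, the formula $PM(G)$ has a variable for each edge. For each vertex, it has the disjunction of the incident edges and the binary clauses that forbid two of them.

**Fact 1** (Razborov [24]). *If $G$ has $N$ vertices and minimum degree $d$, every resolution refutation of $PM(G)$ has size $2^{\Omega(d/\log^2N)}$.*

**Fact 2** (Ben-Sasson and Wigderson [10]). *Let $F$ have $N$ variables and clauses of at most $k$ literals. If every resolution refutation of $F$ contains a clause of at least $w\ge k$ literals, then every resolution refutation has $2^{\Omega((w-k)^2/N)}$ clauses.*

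## 3 A Lower Bound for the Weighted Algorithm WPM1

All our lower bounds assign meanings to the new variables in such a way that each depends on only one of many independent choices. We begin with two lemmas about this situation, which Section 4 will also use.

**Definition 1.** *A* local interpretation *has a finite nonempty set of* coordinates*, each with a finite nonempty domain. It assigns to every variable a Boolean function, possibly constant, of one coordinate. A clause is* trivial *if it is true for all values of the coordinates.*

*For a clause $D$, the positive clause $D^*$ contains the variable $[c=a]$ whenever some literal of $D$ is a function of $c$ that is true at $a$. The set $EO$ contains, for each coordinate $c$, the clause $\bigvee_a[c=a]$ and the clauses $\neg[c=a]\vee\neg[c=b]$ for $a\ne b$.*

The translation into positive clauses follows Buss and Pitassi [15].

**Lemma 1.** *Suppose that all domains have at most $r$ elements, and that $F$ has a resolution refutation with $s$ clauses. Then $EO\cup\{D^*\mid D\in F\text{ nontrivial}\}$ has one with $O(r^2s)$ clauses.*

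PROOF: We derive $D^*$ for each line $D$. If $D$ is trivial, then $D^*$ contains $\bigvee_a[c=a]$ for some $c$. Otherwise, choosing a missing value at every coordinate would falsify $D$.

The premises of a resolution step translate into $D_1^*\vee\bigvee_{a\in Z}[c=a]$ and $D_2^*\vee\bigvee_{b\notin Z}[c=b]$, for some $c$ and $Z$. For each $b\notin Z$, we resolve the first clause with binary clauses of $EO$ to obtain $D_1^*\vee\neg[c=b]$. Resolving these with the second clause gives $D_1^*\vee D_2^*$. ■

**Lemma 2.** *Let $F$ have a resolution refutation of size $s$. Suppose that, under a local interpretation, $F$ has at most $m$ nontrivial clauses, and the translation of each of them mentions at least $d\ge1$ coordinates. Then $d=O(\log s\cdot\log^2(2md))$ and $d=O(\log^3s)$.*

PROOF: Delete the unused clauses. We may then assume that $m$ is the exact number of nontrivial clauses, and that $1\le m\le s$ and $d\le s$.

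For each nontrivial $D$, select $d$ coordinates $c$, with values $a(D,c)$ such that $[c=a(D,c)]$ occurs in $D^*$. Build a bipartite graph $G$ with $d$ copies of each such $D$ on one side and the selected coordinates on the other. Join each copy of $D$ to the coordinates selected for $D$. Then $G$ has at most $2md$ vertices and minimum degree at least $d$.

Now change the interpretation. Fix the unselected coordinates arbitrarily. Give each selected coordinate $c$ its incident edges as its new domain, where an edge from a copy of $D$ stands for the old value $a(D,c)$. Trivial clauses stay trivial. The new $EO$ is part of $PM(G)$, and the new $D^*$ contains all the edges at a copy of $D$.

By Lemma 1, $PM(G)$ has a refutation of size $s^{O(1)}$. Fact 1 gives the first bound, and $m,d\le s$ gives the second. ■

In a run of WPM1, every soft clause consists of an input clause $C_i$, its *origin*, and blocking variables from distinct iterations. The number of these variables is its *depth*. The next lemma says that clauses of small depth cannot take the algorithm far beyond $LP(\varphi)$.

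**Lemma 3.** *Let $d\ge1$ be an integer, and let a run of WPM1 on $\varphi$ end with $cost>d\cdot LP(\varphi)$. Then in some core of the run, the origins of the clauses of depth less than $d$ do not form a core of $\varphi$.*

PROOF: Let $\delta_t$ be the weight of iteration $t$, and let $I_t$ be the set of origins in question. Let $W_{i,j}$ be the total weight with which clauses of origin $i$ and depth $j$ are created, so that $W_{i,0}=w_i$.

A clause of depth $j$ in the $t$-th core loses weight $\delta_t$ and creates a clause of depth $j+1$ with that weight. Hence $W_{i,j+1}\le W_{i,j}$, and

$$\sum_{t\,:\,i\in I_t}\delta_t\le W_{i,1}+\dots+W_{i,d}\le d\,w_i .$$

If every $I_t$ were a core of $\varphi$, the numbers $\delta_t/d$ would form a feasible packing of value $cost/d>LP(\varphi)$. ■

**Theorem 1.** *For every formula $\varphi$, every run of WPM1 of size $s$ ends with*

$$cost\le O(\log^3s)\cdot LP(\varphi).$$

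*If $\varphi$ is unweighted and has $m$ soft clauses, then also $cost\le O(\log s\cdot\log^2(2m))\cdot LP(\varphi)$. The implied constants are absolute.*

PROOF: We may assume $cost>LP(\varphi)>0$. Let $d=\lceil cost/LP(\varphi)\rceil-1$, and take the iteration $t$ given by Lemma 3. There is a model $\alpha$ of $H$ that satisfies $C_i$ for all $i\in I_t$.

Interpret the variables of $\varphi$ by their constant values under $\alpha$. Introduce a coordinate for each iteration before $t$, whose value says which of its blocking variables is true. For each value, extend this choice to a model of the encoding of that iteration's constraint. This interprets the auxiliary variables locally.

All hard clauses of the $t$-th call are now trivial, and so are the clauses of its core that have depth less than $d$. The translation of every other clause of the core mentions at least $d$ coordinates. Lemma 2 gives the first bound. In the unweighted case the core has at most $m$ clauses, and $d\le m$ because $LP(\varphi)\ge1$. This gives the second. ■

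The theorem has a simple converse. Take an optimal packing $\lambda$ with at most $m$ nonzero entries, and split off a copy of $C_i$ of weight $\lambda_I$ for each of its cores $I\ni i$. On this splitting, any of our algorithms can reach $LP(\varphi)$ with at most $m$ cores of the input. Thus, when the cores of $\varphi$ have short refutations, $LP(\varphi)$ determines, up to a polylogarithmic factor, what WPM1 can reach in polynomial size on the best splitting.

For even $n$, let $Card_n$ have the soft clauses $(\neg x_i,1)$, for $i=1,\dots,n$. Its hard clauses are the definitions of the counter and the unit $T(n,n/2)$. The cores are the sets of more than $n/2$ soft clauses, and unit propagation refutes each of them. The optimum is $n/2$, whereas $LP(Card_n)<2$.

**Corollary 1.** *To reach the optimum of $Card_n$, Fu&Malik needs size $2^{\Omega(n/\log^2n)}$, and WPM1 needs size $2^{\Omega(n^{1/3})}$ on every splitting.*

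## 4 Lower Bounds for Three Unweighted Algorithms

The variables of PMRES and OLL can count, and Theorem 1 fails for these algorithms. On an unweighted formula, however, each soft clause is relaxed at most once. The whole run therefore builds a single comparator network. We will show that any such network can be made local.

A *comparator* consumes two wires $a,b$ and produces two wires $a\vee b$ and $a\wedge b$. A *network* is a sequence of comparators in which no wire is consumed twice. Its inputs are distinct variables $x_1,\dots,x_m$ and possibly constants 0. A *chain* is a sequence of comparators whose upper outputs are $p_j=p_{j-1}\vee v_j$, with $p_1=v_1$, as in PMRES.

**Definition 2.** *In the* grouping game*, the variables $x_1,\dots,x_m$ are partitioned into* groups*, each of them open or closed. Initially all groups are open singletons. While at least two groups are open, an opponent presents two open groups. We either merge them into one open group or close one of them. A* strategy *is a rule for this decision, and an* outcome *is a final partition that it can produce. A* transversal *is an assignment that makes exactly one variable of each final group true.*

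We regard each final group as a coordinate, whose value is its true variable.

**Lemma 4.** *For every network and every strategy there is an outcome such that, on its transversals, every wire is a function of one group. Moreover, all the wires $p_j$ of a chain are functions of the same group.*

PROOF: We process the comparators in order and label each wire by 0, by 1, or by a set of variables. Input $x_i$ gets the label $\{x_i\}$. The sets on the unconsumed wires will always be the open groups, each appearing once.

If one input of a comparator has label 0 and the other has label $X$, the upper output gets $X$ and the lower one gets 0. If one has label 1 and the other has label $X$, they get 1 and $X$. Otherwise the labels are two open groups $A$ and $A'$, which we present to the strategy. If it merges them, the outputs get $A\cup A'$ and 0. If it closes one, say $A$, they get 1 and $A'$. After the last comparator we finish the game with arbitrary pairs.

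Every set used as a label lies inside a final group. We claim that, on a transversal, every wire has the value of its label, where a set stands for its disjunction. This follows by induction. In a merge, $A\cup A'$ contains at most one true variable, so the conjunction of the two inputs is 0. When $A$ is closed, it is a final group, so its disjunction is 1. The other cases are immediate.

Finally, the labels along a chain consist of some zeros, then an increasing sequence of sets, then some ones. All these sets lie in one final group. ■

For an unweighted formula with distinct indicators $x_1,\dots,x_m$, let $H'$ consist of $H$ and the non-tautological clauses $C_i\vee x_i$. In the case of Fu&Malik, the indicators are introduced only for the analysis.

**Lemma 5.** *Consider a run of Fu&Malik, PMRES or OLL on such a formula, with size $s$ and $B$ iterations. Suppose that all outcomes of some strategy have fewer than $B$ groups. Then there are an outcome, a local interpretation, and a resolution refutation of size $s^{O(1)}$ whose axioms are trivial or belong to $H'$. The coordinates are the groups and the variables of $H'$ other than the indicators, with their natural meaning.*

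PROOF: We build a network in which each current soft clause $D$ has its own wire $v_D$, initially its indicator. For PMRES, we apply the chain to the wires of each core. For OLL, we apply the sorting network. If a totalizer is used, we apply at each node a sorting network to the outputs of its children. Every variable introduced by these algorithms then denotes a wire.

For Fu&Malik we also apply the chain. We interpret $b_j$ as true when $j$ is the least index with $v_j$ true, and we make $b_1$ true if there is no such index. The auxiliary variables are interpreted as functions of the chosen index, so as to satisfy the encoding. The wire of $D_j\vee b_j$ is $o_j$ for $j\ge2$, and a new constant 0 for $j=1$. By induction, if $D=C_i\vee\beta$, where $\beta$ is a disjunction of blocking variables, then $v_D=x_i\wedge\neg\beta$.

In all three cases, let $u_t$ be the output $o_1$ of iteration $t$. We name the wires $v_D$ and $u_t$ by variables and apply Lemma 4. All variables become local. For the blocking and auxiliary variables of Fu&Malik, this holds because the wires $p_j$ of the chain determine the chosen index. All hard clauses added by the run are trivial, except possibly the units $u_t$.

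We derive $u_1,\dots,u_B$ in turn. For each soft clause $D$, we first obtain $D\vee v_D$. For PMRES and OLL this is a tautology. For Fu&Malik it follows from $C_i\vee x_i$ and the trivial clause $\neg x_i\vee\beta\vee v_D$. Using these clauses in place of the $t$-th core turns the $t$-th refutation into a derivation of the disjunction of its wires $v_D$. The trivial clauses $\neg v_D\vee u_t$ then give $u_t$.

The wires $u_1,\dots,u_B$ are distinct and are never consumed. Comparators preserve the number of true wires, and a transversal has fewer than $B$ true inputs. Hence $\neg u_1\vee\dots\vee\neg u_B$ is trivial, which completes the refutation. ■

It remains to choose strategies. We start with random formulas, for which we need a many-valued form of Tarsi's lemma [1].

**Lemma 6.** *Let $S$ be a nonempty set of positive clauses over the variables $[c=a]$, minimal such that $S\cup EO$ implies a clause $D$. Then fewer than $|S|$ coordinates occur in $S$ but not in $D$.*

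PROOF: For a set $Q$ of such coordinates, let $N(Q)$ be the set of clauses of $S$ that mention one of them. If the lemma fails, there is a minimal nonempty $Q$ with $|N(Q)|\le|Q|$. Minimality gives $|N(Q)|=|Q|$ and Hall's condition, so $Q$ and $N(Q)$ have a perfect matching.

By the minimality of $S$, some values of the coordinates satisfy $S\setminus N(Q)$ and falsify $D$. Change each coordinate in $Q$ so as to satisfy its matched clause. Now $S$ is true and $D$ is still false, a contradiction. ■

**Theorem 2.** *Fix an integer $\Delta\ge1$ and put $\gamma=4(e^2\Delta)^4$. Let $\varphi$ consist of $m=\Delta n$ independent uniformly random 2-clauses over $n$ variables, all soft and of weight 1. Let $L=L(n)\ge3$ be an integer with $\gamma^L\le\sqrt n$. With probability $1-o(1)$, every run of Fu&Malik, or of PMRES or OLL with one-sided relaxation, that reaches $2m/L+2$ has size $2^{\Omega(n/\gamma^L)}$.*

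PROOF: Put $\eta=1/(2L)$, $\Lambda=(e^2\Delta)^{2L}$ and $R=n/(2\Lambda)$. Note that $L^2\Lambda^2\le\gamma^L\le\sqrt n$.

We first show, as in [16], that with probability $1-o(1)$ any $q\le R$ clauses contain at least $(1-\eta)q$ variables. Let $v<(1-\eta)q$ and $j=q-v$, so that $q<2Lj$. The probability that some $q$ clauses lie within some $v$ variables is at most

$$\binom nv\binom mq\Big(\frac vn\Big)^{2q}\le(e^2\Delta)^q\Big(\frac qn\Big)^j\le\Big(\frac{\Lambda q}n\Big)^j\le\frac{2Lj\Lambda}{n}\,2^{1-j}.$$

For each $j\ge1$ there are fewer than $2Lj$ values of $q$. The sum is therefore $O(L^2\Lambda/n)=o(1)$.

Now fix a formula with this property and a run. Our strategy merges two groups if their union has at most $L$ elements, and otherwise closes the larger. Every group has at most $L$ elements, and every closed group has more than $L/2$. Hence there are at most $2m/L+1$ groups.

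By Lemmas 5 and 1, a run of size $s$ gives a refutation, with $L^2s^{O(1)}$ clauses, of $EO$ and the *main clauses* $(C_i\vee x_i)^*$. Any $q\le R$ main clauses mention at least $(1-\eta)q$ variables of $\varphi$ and at least $q/L$ groups. So they mention at least $(1+\eta)q$ coordinates.

For a clause $D$, let $\mu(D)$ be the least number of main clauses that imply $D$ together with $EO$. Axioms have $\mu\le1$, and $\mu$ is subadditive under resolution. By Lemma 6, the empty clause has $\mu>R$. Hence every refutation contains a clause $D$ with $R/2<\mu(D)\le R$. By Lemma 6 again, $D$ mentions more than $\eta R/2=n/(8L\Lambda)$ coordinates.

The refuted formula has $2n+m$ variables and clauses of at most $L$ literals. Fact 2 gives $L^2s^{O(1)}\ge2^{\Omega(n/(L\Lambda)^2)}$, and the theorem follows. ■

For $\Delta\ge23$, the optimum is at least $m/8$ except with probability $2^ne^{-m/32}=o(1)$, by Hoeffding's inequality. Taking $L$ constant, and then $L=\lfloor0.005\log_\gamma n\rfloor$, gives the following.

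**Corollary 2.** *For fixed $\Delta\ge23$, with probability $1-o(1)$, the algorithms of Theorem 2 need size $2^{\Omega(n)}$ to reach any fixed positive fraction of the optimum. Their runs of size at most $2^{n^{0.99}}$ reach only $O(n/\log n)$.*

Our second family is solvable in polynomial time. The formula $EC_n$ has a soft clause $(\neg x_e,1)$ for each edge of the complete graph on $n\ge3$ vertices, and a hard clause $\bigvee_{e\ni v}x_e$ for each vertex $v$. Its minimal cores are the $n$ stars. Giving each of them weight $1/2$ is an optimal packing, so $LP(EC_n)=n/2$. The optimum is $\lceil n/2\rceil$.

We say that a group *touches* a vertex if it contains an edge at that vertex.

**Lemma 7.** *For every integer $1\le d<n$ there is a strategy all of whose outcomes have fewer than $5n^{2/3}d^{4/3}$ groups, with every vertex touched by at least $d$ of them.*

PROOF: Put $L=(n/d)^{4/3}$. When $A$ and $A'$ are presented, we apply the first rule that fits.

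1. If $|A|+|A'|>L$, close the larger group.
2. If both touch a vertex that is touched by exactly $d$ groups, close $A$.
3. Otherwise, merge them.

Every vertex is initially touched by $n-1$ groups. This number never increases, and by rule 2 it never falls below $d$. Every group has at most $L$ edges. The groups closed by rule 1 have more than $L/2$ edges, so there are fewer than $n^2/L$ of them.

Let $U$ be the set of vertices touched by exactly $d$ final groups. Each group closed by rule 2 touches $U$, so there are at most $d|U|$ of them. To bound $|U|$, suppose that the final group $A$ touches $u_A$ vertices of $U$. It then has at most $\min(L,u_A^2/2)\le u_A\sqrt{L/2}$ edges inside $U$. Since $\sum_Au_A=d|U|$, we get

$$\binom{|U|}2\le d|U|\sqrt{L/2},\qquad\text{and hence}\qquad|U|\le1+d\sqrt{2L}.$$

Including the last open group, the number of groups is at most

$$1+n^2/L+d+d^2\sqrt{2L}\le(3+\sqrt2)\,n^{2/3}d^{4/3}.$$ ■

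**Theorem 3.** *For every integer $1\le d<n$, every run of Fu&Malik, PMRES or OLL on $EC_n$ that reaches $5n^{2/3}d^{4/3}$ has size $2^{\Omega(d/\log^2n)}$. In particular, reaching the optimum requires size $2^{\Omega(n^{1/4}/\log^2n)}$.*

PROOF: Apply Lemma 5 with the strategy of Lemma 7. The only axioms that can be nontrivial are the $n$ hard clauses, and the translation of each mentions at least $d$ coordinates. Lemma 2 gives the first claim. For the second, take $d=\lfloor n^{1/4}/6\rfloor$. ■

## 5 Weight Splitting and Extended Resolution

If every soft clause of $EC_n$ is split into two halves, the $n$ stars become disjoint cores, and $n$ trivial iterations reach $n/2$. Thus splitting can shorten runs exponentially. We now determine how much it gives to PMRES and OLL.

**Definition 3.** *A* MinOnes formula *has satisfiable hard clauses $H$ over $x_1,\dots,x_n$ and the soft clauses $(\neg x_i,1)$, for $i=1,\dots,n$. For an integer $1\le K\le n$, an* extended resolution proof of the bound $K$ *is a resolution derivation of $T(n,K)$ from $H$ and the definitions of a Boolean circuit over $x_1,\dots,x_n$ that contains the counter.*

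Vertex cover, set cover and dominating set are of this form. Since the optimum is an integer, a run on a splitting proves the bound $K$ as soon as $cost>K-1$.

The algorithms only define monotone functions, so we first remove negations. We use Berkowitz's pseudo-complements [11], in the manner of Atserias, Galesi and Pudlák [6].

**Lemma 8.** *From an extended resolution proof of the bound $K$ we can compute, in polynomial time, a monotone circuit $M$ that contains the counter, and resolution derivations of $T(n,1),\dots,T(n,K)$ from $H$ and the definitions of $M$.*

PROOF: Let $T^i$ be the counter with $x_i$ replaced by 0. By induction on $l$, resolution derives $T^i(l,j)\leftrightarrow T(l,j)$ for $l<i$. For $l\ge i$ it derives

$$\neg x_i\to\big(T^i(l,j)\leftrightarrow T(l,j)\big),\qquad x_i\to\big(T^i(l,j)\leftrightarrow T(l,j+1)\big).$$

Fix $k$ with $0\le k<K$. For each node $g$ of the given circuit we build monotone nodes $g^+$ and $g^-$. For the inputs, $x_i^+=x_i$ and $x_i^-=T^i(n,k)$. If $g=a\wedge b$, then $g^+=a^+\wedge b^+$ and $g^-=a^-\vee b^-$. Disjunction is dual, and negation exchanges the two nodes. For a gate $g$ of the counter, $g^+$ is $g$ itself.

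Assume the units $T(n,k)$ and $\neg T(n,k+1)$. The displayed implications give $x_i^-\leftrightarrow\neg x_i$. Gate by gate, we derive $g^-\leftrightarrow\neg g^+$, and hence the definitions of the given circuit with $g^+$ in place of $g$. The given proof now yields $T(n,K)$, and so $T(n,k+1)$, a contradiction.

Discharging the assumptions gives $T(n,k)\to T(n,k+1)$. Let $M$ be the union of the circuits for all $k$, and chain these implications starting from $T(n,0)=1$. ■

The next lemma turns the conclusions of the counter into cost.

**Lemma 9.** *Suppose that the working formula has the soft clauses $(\neg x_1,w),\dots,(\neg x_n,w)$. Then PMRES and OLL each have a sequence of $K$ relaxations of weight $w$ in which every relaxed set has a refutation of size $n^{O(1)}$ from the current hard clauses, the definitions of the counter, and $T(n,1),\dots,T(n,K)$.*

PROOF: For OLL, relax $\neg x_1,\dots,\neg x_n$, which contradicts $T(n,1)$. Use the totalizer that adds one input at a time. By induction, $T(l,j)$ implies the $j$-th variable of the node for $x_1,\dots,x_l$. This derives $o_2,\dots,o_K$, and we relax the singletons $\neg o_2,\dots,\neg o_K$.

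For PMRES, let $v^1_l=x_l$. The $j$-th relaxed set is $\neg v^j_j,\dots,\neg v^j_n$. Its relaxation defines $p^j_l=v^j_j\vee\dots\vee v^j_l$, and $v^{j+1}_l=p^j_{l-1}\wedge v^j_l$ for $l>j$. We derive

$$T(l-1,j-1)\wedge x_l\to v^j_l\qquad(l\ge j)$$

by induction on $j$, the case $j=1$ being trivial. These implications and the recurrence of the counter give $T(l,j)\to v^j_j\vee\dots\vee v^j_l$. For $l=n$, this refutes the $j$-th set. After its relaxation we also obtain $T(l,j)\to p^j_l$. Together with $T(l-1,j)\to T(l-1,j-1)$, this gives the implications for $j+1$. ■

**Theorem 4.** *Let $\varphi$ be a MinOnes formula, and consider either PMRES or OLL, with two-sided definitions and arbitrary, possibly non-minimal, cores. The following can be computed from one another in polynomial time:*

1. *an extended resolution proof of the bound $K$ for $\varphi$;*
2. *a splitting of $\varphi$, together with a run on it that ends with $cost>K-1$.*

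PROOF: Given the proof, take $M$ from Lemma 8. By substitution, we may assume that every gate has two distinct non-constant inputs. Since the optimum is positive, $H$ contains a nonempty positive clause $P$. Any collection of soft clauses that includes the negations of all the variables of $P$ is a core, with an immediate refutation.

For each variable $z$ of $P$, we make the algorithm build a copy of $M$ that is correct under the assumption $z$. Number the gates of all the copies consecutively, in topological order, and put $\delta_i=2^{-i}/(8n)$. Gate $i$ will be represented by a variable whose negation is a soft clause created with weight $\delta_i$.

Let $a$ and $b$ represent the inputs of gate $i$. In the following cores, every occurrence of an input variable of $\varphi$ is a separate copy of its soft clause, of weight $\delta_i$, provided by the splitting.

- For PMRES, relax the core that lists $\neg a,\neg b,\neg z$ and then the negations of the other variables of $P$. It defines $o_2\leftrightarrow a\wedge b$ and $o_3\leftrightarrow(a\vee b)\wedge z$.
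- For OLL, first relax the core that lists the negation of each variable of $P$ twice. Let $y$ be its output $o_2$. Each variable of $P$ implies $y$ by unit propagation, so $y$ has a short derivation. Then relax the core $\neg y,\neg a,\neg b$. Given $y$, its outputs satisfy $o_2\leftrightarrow a\vee b$ and $o_3\leftrightarrow a\wedge b$.

In both cases one of the outputs represents the gate, and its definition has a short derivation from the hard clauses and $z$.

We check the weights. Each later gate $j$ takes at most $\delta_j$ from the soft clause of gate $i$, and $\sum_{j>i}\delta_j<\delta_i$. So the required soft clauses are always available, and the least weight in the cores for gate $i$ is exactly $\delta_i$. Gate $i$ uses at most three copies of any input clause. In total, each input clause gives up less than $3/(8n)$ of its weight. The splitting can therefore also provide a copy of weight $w=1-1/(2n)$, and one more copy for the remainder. All weights have polynomially many bits.

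Now perform the $K$ relaxations of Lemma 9 on the copies of weight $w$. We must refute each relaxed set from the hard clauses alone. Under an assumption $z\in P$, we derive the definitions of the corresponding copy of $M$. Lemmas 8 and 9 then give a contradiction, so we derive $\neg z$. Doing this for all $z$ contradicts $P$. The final cost is at least $Kw\ge K-1/2$.

For the converse, every variable of the run is defined by a small circuit over earlier variables. Extended resolution can therefore introduce it and derive its defining clauses. It derives the units $o_1$ in turn from the refutations of the run, as in Lemma 5. With the standard polynomial-size proofs for counting and binary addition [14], it proves $\sum_jv_j=\sum_jo_j$ for each relaxation. By induction on the run, it then proves

$$\sum_ix_i=cost+\sum_{(\neg v,\,w_v)\text{ soft}}w_v\,v,$$

with all weights multiplied by a common denominator. At the end this gives $\sum_ix_i>K-1$, and hence $T(n,K)$. ■

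## 6 Comparison of the Algorithms

Table 1 collects the consequences for our three families. The polynomial bounds for $Card_n$ come from Lemma 9, since the counter is part of that formula. Those for $EC_n$ come from splitting into halves.

**Table 1.** Size of the smallest run that reaches the optimum, for even $n$. The last row holds with probability $1-o(1)$, for fixed $\Delta\ge23$.

| Formula | Fu&Malik | WPM1, best splitting | PMRES and OLL, unit weights | PMRES and OLL, best splitting |
|---|---|---|---|---|
| $Card_n$ | $2^{\Omega(n/\log^2n)}$ | $2^{\Omega(n^{1/3})}$ | polynomial | polynomial |
| $EC_n$ | $2^{\Omega(n^{1/4}/\log^2n)}$ | polynomial | $2^{\Omega(n^{1/4}/\log^2n)}$ | polynomial |
| Random Max-2-SAT | $2^{\Omega(n)}$ | not settled here | $2^{\Omega(n)}$ | not settled here |

In every row, each core of the input has a short refutation, so the lower bounds come from the way the cores overlap. The first two rows also compare core-guided search with the implicit hitting set approach. That approach is known to need exponentially many cores on formulas like $Card_n$ [17]. Theorem 3 gives a separation in the other direction, since on $EC_n$ it needs only $n$ cores and their linear relaxation to prove the optimum.

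Our lower bounds concern the algorithms as defined in Section 2. They do not cover symmetry breaking, hardening, or SAT solvers that go beyond resolution. Nor do they cover the PM2 algorithm of [5], whose overlapping cardinality constraints do not form a single comparator network.

Theorem 4 shows that short runs exist, but gives no way to find them without the extended resolution proof. We do not know whether it remains true for minimal cores. It does mark the limit of the present kind of analysis: a superpolynomial lower bound for proving the optimum of MinOnes formulas with PMRES or OLL, valid for all splittings and all cores, would be a superpolynomial lower bound for extended resolution.
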